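\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,array}
\usepackage{natbib}
\bibpunct[, ]{(}{)}{,}{a}{}{,}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\vlow}{\underline{v}}
\newcommand{\vhigh}{\overline{v}}

\title{Identifying Optimal Reserve Prices without Bidder Counts:\\
A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent\textbf{Problem definition.} Foster and {\O}degaard (2026) prove that
the highest losing bids in an English auction determine the optimal reserve,
even though the number of bidders and the lower part of the valuation
distribution are unknown. We give a simpler, self-contained proof of their
result under the same hypotheses.\\
\textbf{Methodology/results.} Dividing the conditional bid density at one
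threshold by its value at another recovers the survival function up to scale.
Given the rivals' valuations, each bidder faces a posted price, so a pointwise
inequality reduces the choice of reserve to pricing for a single buyer. A
comparison of realized payoffs then allows an arbitrary distribution of the
bidder count. The argument neither integrates the bid density nor
differentiates the auction payoff.\\
\textbf{Managerial implications.} Under these hypotheses the best reserves are
exactly the best prices to quote to one buyer. The scale that the bids leave
undetermined multiplies the profit from every price in the tail by the same
constant, so the seller does not need it.
\end{abstract}

\section{Introduction}\label{sec:introduction}

An online auction leaves a record of its highest losing bids, but not of how
many people considered bidding. A seller who uses that record to choose a
reserve price must therefore do without the size of the market. If valuations
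follow a known regular distribution $F$ with density $f$, and the seller values
the object at $v_0$, an interior optimal reserve solves
\begin{equation}
  r-v_0=\frac{1-F(r)}{f(r)}
  \label{eq:rule}
\end{equation}
\citep{Myerson1981,RileySamuelson1981}. The question is whether the upper bids
reveal enough about $F$ to apply this rule.

\citet{FosterOdegaard2026} show that they do. Their Proposition~1 is the main
theoretical result of their paper and the basis of their text-based estimator.
It states that the bids identify the upper tail of $F$ up to scale. It also
states that, when $v_0$ exceeds the virtual valuation at the start of the tail,
all regular distributions with that tail have the same optimal reserves,
whatever the law of the bidder count.

We prove the whole proposition from three observations. First, the conditioning
threshold enters the formula for the bid density only through its denominator,
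so one quotient identifies the tail. Second, an optimal single-buyer price is an
optimal reserve against each bidder for every realization of the other
valuations. This idea comes from the mechanism design literature. Third, raising
the reserve from $v_0$ to $r$ changes the seller's realized payoff by at most
$r-v_0$, however many bidders there are. The proof uses only elementary calculus
and probability, and it invokes no theorem about order statistics or optimal
auctions.

Section~\ref{sec:literature} credits the ideas we borrow.
Section~\ref{sec:model} states the model and the result and compares the two
proofs, and Section~\ref{sec:conclusion} concludes. The complete argument is in
Appendix~\ref{app:proofs}.

\section{Literature Review}\label{sec:literature}

We draw on two lines of work. The first recovers valuations from ranked bids.
\citet{AtheyHaile2002} do so when the number of bidders is known, and
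\citet{Song2004} eliminates an unknown number by conditioning one order
statistic on another. Our Lemma~\ref{lem:density} is her conditional density in
the form given for arbitrary depth by \citet{FosterOdegaard2026}. We derive it
again to keep the paper self-contained. \citet{LuoXiao2023} emphasize that the
joint density of consecutive order statistics factors on the ordered region, and
they use this to identify mixtures. Our quotient is an elementary use of the
same factorization.

The second line studies the reserve itself. Its independence of the number of
bidders goes back to \citet{LaffontMaskin1980}, \citet{Myerson1981}, and
\citet{RileySamuelson1981}, and it can fail without regularity
\citep{Menicucci2021}. The usual proofs differentiate a formula for expected
revenue or first express revenue as expected virtual surplus.
\citet{BulowRoberts1989} develop the analogy with monopoly pricing. The device
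we use, fixing the rivals and treating what remains as a posted-price problem,
underlies the lookahead auction of \citet{Ronen2001} and the analysis of lazy
reserves by \citet{Dhangwatnotai2015}. The optimality of monopoly prices as lazy
reserves is also known \citep[see][Section~2.4.3]{Nedelec2020}. More recently,
\citet{Marla2026} characterize when censored bids identify an optimal reserve
under a monotone hazard rate, with observed bidder counts. They use the fact
that two reserves collect the same payment when two valuations exceed both,
which also underlies our third observation.

The only earlier proof of the full proposition that we know is that of
\citet{FosterOdegaard2026}. The result is theirs, and our contribution is the
shorter route to it.

\section{Model and Identification}\label{sec:model}

\citet{FosterOdegaard2026} condition on a listing description $d$. We fix $d$,
omit it from the notation, and write $t$ for their cutoff $\underline{t}(d)$. A
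tilde marks objects derived from an alternative distribution $\tilde F$, and
$a\vee b=\max\{a,b\}$.

\subsection{Valuations and the Seller's Payoff}\label{sec:valuations}

A \emph{parent law} is a distribution $F$ on $[\vlow,\vhigh]$ whose density $f$
is continuous there and positive on $(\vlow,\vhigh)$. We allow $\vhigh=\infty$.
Its survival function is $S=1-F$ and its virtual valuation is
$\phi(v)=v-S(v)/f(v)$, read as $-\infty$ at $\vlow$ if $f(\vlow)=0$. The law is
\emph{regular} if $\phi$ is nondecreasing on $(\vlow,\vhigh)$. Valuations
$V_1,V_2,\ldots$ are independent draws from the parent law and are independent
of the count $N\in\{0,1,2,\ldots\}$. The first $N$ of them, in decreasing order,
are $V_{(1)}\geq\cdots\geq V_{(N)}$.

The seller has value $v_0<\vhigh$ and commits to a reserve $r\in[v_0,\vhigh)$
before $N$ is drawn. Bidders remain active up to their valuations. The seller's
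realized payoff is thus $r\vee V_{(2)}$ if some valuation reaches $r$ and $v_0$
otherwise, with $V_{(2)}=-\infty$ when there are fewer than two bidders. Let
$\Pi_n(r,F)$ be its expectation with $n$ bidders. Splitting this expectation
according to whether zero, one, or several valuations reach $r$ gives the
three-term payoff of \citet[Appendix~A]{FosterOdegaard2026}, which we will not
need.

\subsection{Identification of the Tail and the Reserve}\label{sec:identification}

The winner's valuation is unobserved. At depth $k\geq3$, the analyst uses the
law of the valuations of ranks $2,\ldots,k-1$ given the threshold $V_{(k)}$.

\begin{lemma}[Density above a threshold]\label{lem:density}
Given $N\geq k$ and $V_{(k)}=u$, the vector $(V_{(2)},\ldots,V_{(k-1)})$ has
density
\begin{equation}
  q_k(x\mid u)=\frac{(k-1)!\,S(x_2)\prod_{j=2}^{k-1}f(x_j)}{S(u)^{k-1}},
  \qquad \vhigh>x_2>\cdots>x_{k-1}>u,
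  \label{eq:density}
\end{equation}
whatever the law of $N$.
\end{lemma}

\noindent\emph{Proof.} Given in Appendix~\ref{app:proofs}.

\medskip

Fix a cutoff $t\in[\vlow,\vhigh)$. Two parent laws are \emph{equivalent} if they
give the same $q_k(\cdot\mid u)$ at each retained depth $k\geq3$ and each
threshold $u\in[t,\vhigh)$. One retained depth is enough for what follows. The
density \eqref{eq:density} is jointly continuous on its domain, so it makes no
difference whether equality is required everywhere or almost everywhere. A
quantity is \emph{identified} if equivalent laws agree on it.

\begin{proposition}[Foster and {\O}degaard]\label{prop:main}
Let $F$ be a parent law with $\int_t^{\vhigh}S(v)\,dv<\infty$.
\begin{enumerate}
  \item[(i)] A parent law $\tilde F$ is equivalent to $F$ if and only if
  $\tilde S=\lambda S$ on $[t,\vhigh)$ for some $\lambda>0$. The whole of $F$ is
  identified if and only if $t=\vlow$.
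  \item[(ii)] Equivalent laws have the same inverse hazard $S(v)/f(v)$ at each
  $v\in(\vlow,\vhigh)$ with $v\geq t$.
  \item[(iii)] Suppose $v_0>\phi(t)$. For every regular $\tilde F$ equivalent to
  $F$ and every law of $N$ with $\Pr(N\geq1)>0$, the expected gain
  $\E_N[\Pi_N(r,\tilde F)-\Pi_N(v_0,\tilde F)]$ is finite, and its maximizers
  over $r\in[v_0,\vhigh)$ form the nonempty set
  \[
    M=\{r\in(t,\vhigh):\phi(r)=v_0\}.
  \]
  In particular, the optimal reserves exceed $t$, depend on neither $\tilde F$
  nor the law of $N$, and all satisfy equation \eqref{eq:rule}.
\end{enumerate}
\end{proposition}

\noindent\emph{Proof.} Given in Appendix~\ref{app:proofs}.

\medskip

As in the original statement, the support may be unbounded, the virtual
valuation may have flat stretches, $v_0$ may lie below the cutoff, and $N$ may
have infinite mean.

\subsection{Comparison with the Original Argument}\label{sec:comparison}

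The proof rests on the two identities
\[
  \frac{q_k(x\mid t)}{q_k(x\mid u)}=\left(\frac{S(u)}{S(t)}\right)^{k-1}
  \qquad\text{and}\qquad
  \Pi_n(r,\tilde F)=v_0+\sum_{i=1}^n\E\,R(r\vee Y_i),
\]
where $R(p)=(p-v_0)\tilde S(p)$ is the profit from quoting $p$ to one buyer and
$Y_i$ is the highest valuation among the rivals of bidder $i$.
Table~\ref{tab:comparison} lists the calculations that are no longer needed.
Both proofs use regularity to sign $R'$ and the tail integral to show that an
optimum exists. In ours, $R'$ is the only derivative that has to be computed.

\begin{table}[htbp]
\centering
\caption{Steps in the Two Proofs}
\label{tab:comparison}
\small
\begin{tabular}{@{}>{\raggedright\arraybackslash}p{0.18\textwidth}
                   >{\raggedright\arraybackslash}p{0.45\textwidth}
                   >{\raggedright\arraybackslash}p{0.30\textwidth}@{}}
\toprule
Step & \citet{FosterOdegaard2026} & This paper\\
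\midrule
Bid density & Cite the Markov property of order statistics
  & Normalize a product\\
\addlinespace
Tail up to scale & Integrate the density at each threshold, match constants
  across thresholds, and extend to $t$ by continuity
  & Take one quotient\\
\addlinespace
Fixed count & Derive the payoff from the density of $V_{(2)}$, check that its
  integral converges, and differentiate it
  & Compare $R(r\vee y)$ across reserves at fixed $y$\\
\addlinespace
Random count & Integrate the derivative and estimate its two parts, for a bound
  of $2(r-v_0)$
  & Compare realized payoffs, for a bound of $r-v_0$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:conclusion}

The upper bids determine the single-buyer profit curve above the cutoff, up to a
positive factor. Regularity and the condition $v_0>\phi(t)$ place the peak of
that curve above the cutoff. Competition only puts a floor under the price each
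bidder faces, and a reserve at the peak is best for every such floor. This is
why the seller needs neither the missing factor nor the number of bidders. Our
argument concerns identification alone and does not bear on the estimation or
the empirical findings of \citet{FosterOdegaard2026}.

\appendix
\numberwithin{equation}{section}
\section{Proofs}\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:density}]
Given $N=n\geq k$, choose the bidders who hold the top $k$ ranks and place the
others below them. This shows that $(V_{(1)},\ldots,V_{(k)})$ has density
\[
  \frac{n!}{(n-k)!}\,F(u)^{n-k}f(u)\prod_{j=1}^{k-1}f(x_j),
  \qquad x_1>\cdots>x_{k-1}>u.
\]
After averaging over $n$, this is still a function of $u$ times
$\prod_j f(x_j)$. By symmetry, the product has integral $S(u)^{k-1}/(k-1)!$ over
the ordered region. Dividing the product by this integral conditions on $u$, and
integrating out $x_1>x_2$ gives \eqref{eq:density}.\footnote{Lemma~1 of
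\citet{FosterOdegaard2026} adds that a single threshold $u$ determines
$S(v)/S(u)$ for $v\geq u$. We do not use this, but the same integral with $v$ in
place of $u$ gives it, since
$\Pr(V_{(k-1)}>v\mid V_{(k)}=u)=(S(v)/S(u))^{k-1}$.}
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
\emph{Parts (i) and (ii).} If $\tilde S=\lambda S$ on $[t,\vhigh)$, then
$\tilde f=\lambda f$ there, and $\lambda$ drops out of both \eqref{eq:density}
and $S/f$. Conversely, given $u\in[t,\vhigh)$, take any $x$ with
$\vhigh>x_2>\cdots>x_{k-1}>u$. The numerator of \eqref{eq:density} is positive
and does not involve the threshold, so
\begin{equation}
  \frac{q_k(x\mid t)}{q_k(x\mid u)}=\left(\frac{S(u)}{S(t)}\right)^{k-1}.
  \label{eq:quotient}
\end{equation}
Equivalent laws therefore satisfy $\tilde S(u)=\lambda S(u)$ with
$\lambda=\tilde S(t)/S(t)$.

If $t=\vlow$, then $\lambda=1$ and $\tilde F=F$. If $t>\vlow$, add to $f$ a
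small nonzero continuous function with integral zero and compact support in
$(\vlow,t)$. This gives a different parent law with the same survival function
on $[t,\vhigh)$.

\medskip
\emph{Part (iii), one buyer.} Let $R(p)=(p-v_0)\tilde S(p)$ for
$p\in\mathbb{R}$. This function is continuous and is positive exactly on
$(v_0,\vhigh)$. For $V\sim\tilde F$, part (i) and the tail hypothesis make
$(V-v_0)^+$ integrable, so
\[
  R(p)\leq\E\bigl[(V-v_0)\one\{V>p\}\bigr]\longrightarrow0
  \qquad\text{as }p\uparrow\vhigh.
\]
Hence the maximizers of $R$ form a nonempty compact subset of $(v_0,\vhigh)$. We
show that this set is $M$. We have $R(p)=p-v_0$ for $p\leq\vlow$, and
\begin{equation}
  R'(p)=\tilde f(p)\bigl(v_0-\tilde\phi(p)\bigr),\qquad \vlow<p<\vhigh,
  \label{eq:slope}
\end{equation}
where $\tilde\phi$ is nondecreasing and, by part (ii), equals $\phi$ on
$(t,\vhigh)$. Since $\phi(t)<v_0$, continuity gives $s\in(t,\vhigh)$ with
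$\tilde\phi(s)<v_0$, so $R$ is strictly increasing on $(-\infty,s]$. Every
maximizer therefore exceeds $t$, and being stationary it lies in $M$.
Conversely, by \eqref{eq:slope}, $R$ is nondecreasing to the left of any
$m\in M$ and nonincreasing to its right, so $m$ is a maximizer.

\medskip
\emph{Part (iii), $n\geq1$ bidders.} Let $Y_i=\max_{j\leq n,\,j\neq i}V_j$, with
$Y_1=-\infty$ if $n=1$. Outside a null set of ties, bidder $i$ buys exactly when
$V_i>r\vee Y_i$, and then pays $r\vee Y_i$. Since $V_i$ is independent of $Y_i$,
\begin{equation}
  \Pi_n(r,\tilde F)=v_0+\sum_{i=1}^n\E\,R(r\vee Y_i),
  \label{eq:posted}
\end{equation}
and each term of the sum lies in $[0,\max R]$. For every $m\in M$ and every $y$,
\begin{equation}
  R(r\vee y)\leq R(m\vee y).
  \label{eq:pointwise}
\end{equation}
Indeed, if $y\leq m$, the right side is $\max R$. If $y>m$, the right side is
$R(y)$ and $R$ is nonincreasing on $[y,\infty)$. Moreover, if $r\notin M$ and
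$y<\min M$, the inequality is strict, because neither $r$ nor $y$ maximizes $R$.
The event $Y_i<\min M$ has positive probability because $\min M>t\geq\vlow$. By
\eqref{eq:posted}, the maximizers of $\Pi_n(\cdot,\tilde F)$ on $[v_0,\vhigh)$
are exactly the points of $M$.

\medskip
\emph{Part (iii), a random count.} The realized payoffs at reserves $r$ and
$v_0$ coincide if $V_{(2)}\geq r$, and otherwise both lie in $[v_0,r]$. Thus
\[
  \bigl|\Pi_n(r,\tilde F)-\Pi_n(v_0,\tilde F)\bigr|\leq r-v_0
  \qquad\text{for all }n,
\]
and the expected gain is an absolutely convergent average of these differences.
The difference vanishes for $n=0$ and has maximizer set $M$ for each $n\geq1$.
Since $\Pr(N\geq1)>0$, the average has maximizer set $M$ as well.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Athey and Haile(2002)]{AtheyHaile2002}
S.~Athey and P.~A. Haile. Identification of standard auction models.
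\emph{Econometrica}, 70(6):2107--2140, 2002.

\bibitem[Bulow and Roberts(1989)]{BulowRoberts1989}
J.~Bulow and J.~Roberts. The simple economics of optimal auctions.
\emph{Journal of Political Economy}, 97(5):1060--1090, 1989.

\bibitem[Dhangwatnotai et~al.(2015)]{Dhangwatnotai2015}
P.~Dhangwatnotai, T.~Roughgarden, and Q.~Yan. Revenue maximization with a single
sample. \emph{Games and Economic Behavior}, 91:318--333, 2015.

\bibitem[Foster and {\O}degaard(2026)]{FosterOdegaard2026}
J.~Foster and F.~{\O}degaard. Setting optimal reserve prices using fine-tuned
language models. arXiv:2611.18785, 2026.

\bibitem[Laffont and Maskin(1980)]{LaffontMaskin1980}
J.-J. Laffont and E.~Maskin. Optimal reservation price in the Vickrey auction.
\emph{Economics Letters}, 6:309--313, 1980.

\bibitem[Luo and Xiao(2023)]{LuoXiao2023}
Y.~Luo and R.~Xiao. Identification of auction models using order statistics.
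arXiv:2205.12917, version of January 2023.

\bibitem[Marla et~al.(2026)]{Marla2026}
L.~Marla, Y.~Xu, and B.~Zhou. Offline learning of reserve prices from censored
bids. arXiv:2611.06067, 2026.

\bibitem[Menicucci(2021)]{Menicucci2021}
D.~Menicucci. In the basic auction model, the optimal reserve price may depend
on the number of bidders. \emph{Journal of Economic Theory}, 198:105371, 2021.

\bibitem[Myerson(1981)]{Myerson1981}
R.~B. Myerson. Optimal auction design. \emph{Mathematics of Operations
Research}, 6(1):58--73, 1981.

\bibitem[Nedelec et~al.(2020)]{Nedelec2020}
T.~Nedelec, C.~Calauz\`enes, N.~El~Karoui, and V.~Perchet. Learning in repeated
auctions. arXiv:2011.09365, 2020.

\bibitem[Riley and Samuelson(1981)]{RileySamuelson1981}
J.~G. Riley and W.~F. Samuelson. Optimal auctions. \emph{American Economic
Review}, 71(3):381--392, 1981.

\bibitem[Ronen(2001)]{Ronen2001}
A.~Ronen. On approximating optimal auctions. In \emph{Proceedings of the 3rd ACM
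Conference on Electronic Commerce}, pages 11--17, 2001.

\bibitem[Song(2004)]{Song2004}
U.~Song. Nonparametric estimation of an eBay auction model with an unknown
number of bidders. Working paper, University of British Columbia, 2004.

\end{thebibliography}
\end{document}
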